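\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\O{{\mathcal O}}
\def\A{{\mathcal A}}
\def\R{{\mathbb R}}

\title{\textbf{Switching Gradient Methods under Smoothness:\\ A Short Proof via a Shifted Comparator}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Switching Gradient Method (SGM) handles a functional constraint by descending on the objective when the constraint nearly holds and on the constraint otherwise. Upadhyay, Moon, and Hashemi proved that for smooth convex functions it returns an $\epsilon$-solution in $\O(\epsilon^{-2})$ iterations. Their proof follows the standard route: bound the squared gradient norm at each iterate by a function value, then solve the resulting implicit inequality. We prove their theorem, with the same constants, without either step and without case distinctions. The idea is to apply convexity at the optimum \emph{shifted by the current step}. The squared gradient norm then cancels, and smoothness is needed only to bound the growth of the two functions away from the optimum. The same computation gives their guarantees for Lipschitz functions, soft switching, and explicit proximal updates. We also correct an index in their theorem on implicit updates, and confirm with two scalar examples that the order $\epsilon^{-2}$ is tight for SGM.
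\end{abstract}

\section{Introduction}\label{sec:intro}
Let $f,g:\R^d\to\R$ be convex, and fix a solution $w^\ast$ of
\begin{equation}\label{eq:P}\tag{P}
\min_{w\in\R^d}\; f(w)\qquad\text{subject to}\quad g(w)\le 0 .
\end{equation}
Accuracy is measured in both the objective and the constraint.

\begin{definition}\label{def:solution}
A point $w$ is an $\epsilon$-solution of \eqref{eq:P} when $f(w)-f(w^\ast)\le\epsilon$ and $g(w)\le\epsilon$.
\end{definition}

The Switching Gradient Method (SGM) \cite{polyak,shor} looks for such a point without projections or multipliers. Given a tolerance $\epsilon>0$ and a step size $\eta>0$, it iterates
\begin{equation}\label{eq:SGM}\tag{SGM}
w_{t+1}=w_t-\eta\nabla h_t(w_t),\qquad
h_t=\begin{cases} f,& g(w_t)\le\epsilon,\\ g,& g(w_t)>\epsilon,\end{cases}
\end{equation}
and after $T$ steps it returns
\begin{equation}\label{eq:output}
\bar w=\frac1{|\A|}\sum_{t\in\A}w_t,\qquad
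\A=\{1\le t\le T\mid g(w_t)\le\epsilon\}.
\end{equation}

For Lipschitz $f$ and $g$, the bound $T=\O(\epsilon^{-2})$ is classical \cite{nesterov,lan}. Upadhyay, Moon, and Hashemi \cite{umh} asked what happens when $f$ and $g$ are smooth instead. Their answer, \cite[Theorem 2]{umh}, is an explicit bound of the same order, which improves to $\O(\epsilon^{-1})$ when $w^\ast$ minimizes both functions. We regard this as the main theorem of \cite{umh} and restate it as Theorem \ref{thm:smooth} below.

\subsection{Contribution}\label{sec:contribution}
The usual analysis of a gradient step applies convexity between $w_t$ and $w^\ast$, and is left with the error $\frac\eta2\|\nabla h_t(w_t)\|^2$. Smooth functions can have unbounded gradients, so this term takes some work. In \cite{umh} it is bounded through the self-bounding inequality $\|\nabla h\|^2\le 2L(h-\inf h)$. The quantity to be estimated then appears on both sides, and has to be recentered and absorbed at the price of a factor $(1-\eta L)^{-1}$. The proof goes on to treat two step-size regimes, to exclude an empty $\A$, and to split on the sign of the accumulated objective gap. This suggests a first question:
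\begin{center}
\it Q1: Can SGM be analyzed so that the gradient error never arises?
\end{center}
It can. Let $v_t=w_t-w_{t+1}$ be the step, and apply convexity between $w_t$ and $w^\ast+v_t$. The squared step now appears with a \emph{negative} sign, and it pays for the move from $w^\ast+v_t$ back to $w^\ast$. All that is needed is
\begin{equation}\label{eq:growth}\tag{G}
h(w^\ast+v)\le h(w^\ast)+\delta+\frac{\|v\|^2}{2\eta}
\qquad\text{for all } v\in\R^d \text{ and } h\in\{f,g\},
\end{equation}
with a small $\delta\geq 0$. This condition involves neither gradients nor iterates. One chain of inequalities verifies it, a second turns it into a telescoping bound, and deleting positive terms from the sum finishes the proof. There is no self-bounding lemma, no absorption, and no case distinction. Appendix \ref{app:main} gives the full argument, which cites no outside result beyond Jensen's inequality.

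The paper \cite{umh} has six further convergence theorems, covering Lipschitz functions, soft switching, and proximal updates. Hence a second question:
\begin{center}
\it Q2: Does one computation account for all of these guarantees?
\end{center}
Again the answer is yes. Lipschitz functions satisfy \eqref{eq:growth}. So do convex combinations of $f$ and $g$, which is what soft switching requires. A proximal step uses the same two inequalities as a gradient step, in the opposite order. We obtain Theorems 1--4, 6, and 7 of \cite{umh} as stated there, and Theorem 4 also with half the tolerance. Their Theorem 5 needs its averaging window moved by one index, and we prove it in that form.

\subsection{Related Work}\label{sec:related}
We discuss only work that bears on the proof technique; see \cite{umh} for a wider account of switching methods.

The self-bounding and absorption argument of \cite{umh} is the one behind small-loss regret bounds in online learning \cite{srebro}. Grimmer \cite{grimmer} works with the general hypothesis $\|\nabla h(w)\|^2\le L_0^2+L_1(h(w)-h(w^\ast))$, and \cite{jia,grimmerli} analyze switching methods under this hypothesis for strongly convex problems. More recently, switching has been extended to federated, minimax, and difference-of-convex problems \cite{federated,softmax,dc}.

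Our argument borrows three ideas. First, comparing $w_t$ with a point displaced from $w^\ast$ along the gradient underlies Shor's hyperplane argument \cite{shor}; see also \cite[Section 3.2]{nesterov} and \cite{grimmer}. That argument turns growth bounds at $w^\ast$ into rates for \emph{normalized} steps, and it is applied to switching schemes in \cite{nesterov,bayandina}. Second, Goujaud, Taylor, and Dieuleveut \cite{goujaud} analyze unconstrained constant-step methods under a quadratic upper bound around the minimizers, which corresponds to $\delta=0$ in \eqref{eq:growth}. Third, adding a constant to a quadratic upper bound in order to treat smooth and non-smooth functions together is an idea from \cite{devolder}. Separating objective steps from constraint steps is standard in all analyses of SGM. What we add is the use of the step itself as the displacement, which suits the unnormalized update \eqref{eq:SGM}, and the resulting proofs of the theorems of \cite{umh}.

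\subsection{Organization}
Section \ref{sec:background} fixes notation. Section \ref{sec:SGM} states the guarantees for SGM, including the main theorem, and shows that their order is tight. Sections \ref{sec:soft} and \ref{sec:prox} turn to soft switching and proximal updates, and Section \ref{sec:conclusion} concludes. The theorems are proved in the appendices.

\section{Background}\label{sec:background}
The functions $f$ and $g$ are convex throughout. For a convex function $h$, we write $\nabla h(x)$ for any subgradient at $x$, so that
\begin{equation}\label{eq:convex}
h(x)\le h(y)+\langle\nabla h(x),x-y\rangle\qquad\text{for all }y\in\R^d .
\end{equation}

\begin{definition}[Lipschitzness and Smoothness]
Let $G,L>0$. We call $h$ $G$-Lipschitz if $|h(x)-h(y)|\le G\|x-y\|$ for all $x,y$. We call $h$ $L$-smooth if it is differentiable and $\|\nabla h(x)-\nabla h(y)\|\le L\|x-y\|$ for all $x,y$.
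\end{definition}

An $L$-smooth function has small second differences:
\begin{equation}\label{eq:second}
\begin{aligned}
h(x+z)+h(x-z)-2h(x)&=\int_0^1\langle\nabla h(x+sz)-\nabla h(x-sz),z\rangle\,ds\\
&\le L\|z\|^2 .
\end{aligned}
\end{equation}

For every method below we put $v_t=w_t-w_{t+1}$, $D_t=\|w_t-w^\ast\|$, and $D=D_1$. Since $w_t-w^\ast=v_t+(w_{t+1}-w^\ast)$,
\begin{equation}\label{eq:square}
D_t^2-D_{t+1}^2=\|v_t\|^2+2\langle v_t,w_{t+1}-w^\ast\rangle .
\end{equation}
As in \cite{umh}, the tolerance $\epsilon$ is positive. For the parameter choices below, this means that $D>0$.

\section{SGM's Iteration Complexity from Growth at the Optimum}\label{sec:SGM}
Lemma \ref{lem:main} in Appendix \ref{app:main} shows that, under \eqref{eq:growth}, SGM returns an $\epsilon$-solution whenever $\epsilon$ is at least
\begin{equation}\label{eq:R}
R:=\delta+\frac{D^2}{2\eta T}.
\end{equation}
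The Lipschitz and smooth settings differ only in the value of $\delta$.

\subsection{SGM for Lipschitz Functions}
We begin with the classical setting, where $\delta=\eta G^2/2$.

\begin{theorem}[{\cite[Theorem 1]{umh}}]\label{thm:lip}
Let $f$ and $g$ be convex and $G$-Lipschitz, and run \eqref{eq:SGM} with
\begin{equation}
\epsilon=\frac{DG}{\sqrt T},\qquad \eta=\frac{D}{G\sqrt T}.
\end{equation}
Then $\A\neq\emptyset$, and the output \eqref{eq:output} is an $\epsilon$-solution of \eqref{eq:P}.
\end{theorem}

\subsection{SGM for Smooth Functions}
We come to the main theorem.

\begin{theorem}[{\cite[Theorem 2]{umh}}]\label{thm:smooth}
Let $f$ and $g$ be convex, $L$-smooth, and bounded below, and put
\begin{equation}
\Delta=\max\{f(w^\ast)-\inf f,\; g(w^\ast)-\inf g\}.
\end{equation}
Run \eqref{eq:SGM} with
\begin{equation}\label{eq:params}
\epsilon=\frac{2LD^2}{T}+\sqrt{\frac{8LD^2\Delta}{T}},\qquad
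\eta=\min\Bigg\{\frac1{2L},\sqrt{\frac{D^2}{2L\Delta T}}\Bigg\},
\end{equation}
where $\eta=1/(2L)$ if $\Delta=0$. Then $\A\neq\emptyset$, and the output \eqref{eq:output} is an $\epsilon$-solution of \eqref{eq:P}.
\end{theorem}

Here $\delta=2L\eta\Delta$, and \eqref{eq:second} explains why $\Delta$ appears. Starting from $w^\ast$, a smooth function rises in one direction by no more than it falls in the opposite direction, up to a quadratic term. It cannot fall by more than $\Delta$.

Lemma \ref{lem:main} also applies to smooth functions that are unbounded below, such as affine constraints. Let $G_\ast=\max\{\|\nabla f(w^\ast)\|,\|\nabla g(w^\ast)\|\}$ and $\eta\le1/(2L)$. For $h\in\{f,g\}$, smoothness gives
\[
h(w^\ast+v)-h(w^\ast)\le G_\ast\|v\|+\frac L2\|v\|^2\le\eta G_\ast^2+\frac{\|v\|^2}{2\eta},
\]
so \eqref{eq:growth} holds with $\delta=\eta G_\ast^2$.

\subsection{Tightness on Scalar Quadratics}
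Sections 3.3 and 3.4 of \cite{umh} argue informally, through a penalty reformulation and a continuous-time limit, that the order $\epsilon^{-2}$ is inherent to SGM. The next proposition proves this for constant step sizes up to $1/L$ and the output \eqref{eq:output}. No other result depends on it.

\begin{proposition}\label{prop:tight}
Let $0<\epsilon\le1/8$, $0<\eta\le1$, and $1\le T\le1/(32\epsilon^2)$. There are convex $1$-smooth functions $f,g$ on $\R$ with $\Delta\le1/2$, and a starting point with $D\le1$, for which \eqref{eq:SGM} gives $f(\bar w)-f(w^\ast)>\epsilon$.
\end{proposition}
\begin{proof}
In both examples, $w^\ast=0$ and $f(w^\ast)=0$.

If $\eta\le2\epsilon$, take $f(w)=4\epsilon w^2$, $g\equiv0$, and $w_1=1$. For $t\le T$, Bernoulli's inequality gives $w_t=(1-8\epsilon\eta)^{t-1}\ge1-16\epsilon^2(t-1)>1/2$. Hence $f(\bar w)>\epsilon$.

If $\eta>2\epsilon$, take $f(w)=w^2/2-w$, $g(w)=w^2/2+w$, and $w_1=-a$, where $a=\eta/(2-\eta)\in(\epsilon,1]$. Since $g(-a)<0<\epsilon<g(a)$ and $\eta(1+a)=2a$, the iterates alternate between $-a$ and $a$. Hence $\bar w=-a$ and $f(\bar w)>a>\epsilon$.
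\end{proof}

\section{Soft Switching via Convex Combinations}\label{sec:soft}
The soft rule of \cite{umh} blends the two functions. With $\beta=2/\epsilon$, it sets
\begin{equation}\label{eq:soft}
\begin{aligned}
h_t&=(1-s_t)f+s_tg,\\
s_t&=\min\big\{1,\max\{0,1+\beta(g(w_t)-\epsilon)\}\big\}.
\end{aligned}
\end{equation}
The Soft Switching Gradient Method (SSGM) iterates $w_{t+1}=w_t-\eta\nabla h_t(w_t)$, with $s_t$ treated as a constant, and returns
\begin{equation}\label{eq:softoutput}
\bar w=\frac{\sum_{t=1}^T(1-s_t)w_t}{\sum_{t=1}^T(1-s_t)} .
\end{equation}
The weight $1-s_t$ is positive exactly when $g(w_t)<\epsilon$, so this is the weighted average used in \cite{umh}.

\begin{theorem}[{cf.\ \cite[Theorems 3 and 4]{umh}}]\label{thm:soft}
The output \eqref{eq:softoutput} of SSGM is well defined and is an $\epsilon$-solution of \eqref{eq:P} in each of the following settings:
\begin{itemize}
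\item[(i)] $f$, $g$, and $\eta$ are as in Theorem \ref{thm:lip}, and $\epsilon=2DG/\sqrt T$;
\item[(ii)] $f$, $g$, and $\eta$ are as in Theorem \ref{thm:smooth}, and $\epsilon$ is at least the value in \eqref{eq:params}.
\end{itemize}
\end{theorem}

Theorem 4 of \cite{umh} is part (ii) with $\epsilon$ equal to twice the value in \eqref{eq:params}. The factor of two is therefore unnecessary.

\section{Proximal Discretization}\label{sec:prox}
\subsection{Explicit Switching}
Two further methods of \cite{umh} choose $h_t$ at the current iterate and then take the proximal step
\begin{equation}\label{eq:prox}
w_{t+1}=\arg\min_w\; h_t(w)+\frac1{2\eta}\|w-w_t\|^2 .
\end{equation}
The first, SPPM, uses the hard rule in \eqref{eq:SGM} and the output \eqref{eq:output}. The second, SSPPM-E, uses the soft rule \eqref{eq:soft} and the output \eqref{eq:softoutput}.

\begin{theorem}[{\cite[Theorems 6 and 7]{umh}}]\label{thm:prox}
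Let $f$ and $g$ be convex and $G$-Lipschitz, and let $\eta=D/(G\sqrt{2T})$. Take $\epsilon=\sqrt2DG/\sqrt T$ for SPPM and $\epsilon=2\sqrt2DG/\sqrt T$ for SSPPM-E. Then the output of each method is well defined and is an $\epsilon$-solution of \eqref{eq:P}.
\end{theorem}

The points $w_t$, $w^\ast+v_t$, $w^\ast$, $w_{t+1}$ form a parallelogram. The proof for gradient steps passes from $w_t$ to $w^\ast$ through the corner $w^\ast+v_t$. The proof for proximal steps passes through the opposite corner $w_{t+1}$ and reaches the same bound.

\subsection{Implicit Switching}
The last method of \cite{umh}, SSPPM, evaluates the soft rule \eqref{eq:soft} at the new point:
\begin{equation}\label{eq:implicit}
w_{t+1}=w_t-\eta\nabla h_{t+1}(w_{t+1}).
\end{equation}

\begin{theorem}[{cf.\ \cite[Theorem 5]{umh}}]\label{thm:implicit}
Let $f$ and $g$ be convex, $\eta>0$, and $\epsilon=D^2/(\eta T)$. Suppose that \eqref{eq:implicit} holds for $t=1,\dots,T$. Then the average \eqref{eq:softoutput}, with both sums taken over $t=2,\dots,T+1$, is well defined and is an $\epsilon$-solution of \eqref{eq:P}.
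\end{theorem}

The statement in \cite{umh} averages over $t=1,\dots,T$, and in that form it fails for large $\eta$. Take $f(w)=w^2/2$, $g\equiv0$, and $w_1=1$. Then $s_t=0$ and $w_t=(1+\eta)^{1-t}$, so the average of $w_1,\dots,w_T$ is at least $1/T$. Its objective gap is at least $1/(2T^2)$, which exceeds $\epsilon=1/(\eta T)$ once $\eta>2T$.

\section{Conclusion}\label{sec:conclusion}
Shifting the comparator by one step reduces the analysis of SGM to the growth bound \eqref{eq:growth}, after which smooth and Lipschitz problems are handled alike. Nothing is lost in this reduction: if the one-step bound \eqref{eq:step} of Appendix \ref{app:main} holds for a function from every starting point, then dropping its term $-D_{t+1}^2$ gives back \eqref{eq:growth} for that function. It remains to be seen whether the shift also shortens the analyses of stochastic and weakly convex switching methods.

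\begin{thebibliography}{10}

\bibitem{polyak}
B.~T. Polyak, ``A general method of solving extremum problems,'' {\em Soviet Mathematics Doklady}, vol.~8, pp.~593--597, 1967.

\bibitem{shor}
N.~Z. Shor, {\em Minimization Methods for Non-Differentiable Functions}. Springer, 1985.

\bibitem{nesterov}
Y.~Nesterov, {\em Introductory Lectures on Convex Optimization: A Basic Course}. Springer, 2004.

\bibitem{lan}
G.~Lan and Z.~Zhou, ``Algorithms for stochastic optimization with function or expectation constraints,'' {\em Computational Optimization and Applications}, vol.~76, no.~2, pp.~461--498, 2020.

\bibitem{umh}
A.~Upadhyay, S.~B. Moon, and A.~Hashemi, ``Optimization via first-order switching methods: Skew-symmetric dynamics and optimistic discretization,'' {\em arXiv:2505.09146}, 2025.

\bibitem{srebro}
N.~Srebro, K.~Sridharan, and A.~Tewari, ``Smoothness, low noise and fast rates,'' in {\em Advances in Neural Information Processing Systems}, vol.~23, 2010.

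\bibitem{grimmer}
B.~Grimmer, ``Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity,'' {\em SIAM Journal on Optimization}, vol.~29, no.~2, pp.~1350--1365, 2019.

\bibitem{jia}
Z.~Jia and B.~Grimmer, ``First-order methods for nonsmooth nonconvex functional constrained optimization with or without Slater points,'' {\em SIAM Journal on Optimization}, vol.~35, no.~2, pp.~1300--1329, 2025.

\bibitem{grimmerli}
B.~Grimmer and D.~Li, ``Some primal-dual theory for subgradient methods for strongly convex optimization,'' {\em arXiv:2305.17323}, 2023.

\bibitem{federated}
A.~Upadhyay, S.~B. Moon, Z.~Luo, and A.~Hashemi, ``Variance reduction for stochastic switching in functionally constrained federated optimization,'' {\em arXiv:2601.16897}, 2026.

\bibitem{softmax}
Z.~Luo, A.~Upadhyay, S.~B. Moon, and A.~Hashemi, ``First-order softmax weighted switching gradient method for distributed stochastic minimax optimization with stochastic constraints,'' {\em arXiv:2603.05774}, 2026.

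\bibitem{dc}
Y.~Liu, C.~Zhang, and B.~Yang, ``A switching proximal gradient method for constrained difference-of-convex optimization problems,'' {\em arXiv:2610.37362}, 2026.

\bibitem{bayandina}
A.~Bayandina, P.~Dvurechensky, A.~Gasnikov, F.~Stonyakin, and A.~Titov, ``Mirror descent and convex optimization problems with non-smooth inequality constraints,'' in {\em Large-Scale and Distributed Optimization}, pp.~181--213, Springer, 2018.

\bibitem{goujaud}
B.~Goujaud, A.~Taylor, and A.~Dieuleveut, ``Optimal first-order methods for convex functions with a quadratic upper bound,'' {\em arXiv:2205.15033}, 2022.

\bibitem{devolder}
O.~Devolder, F.~Glineur, and Y.~Nesterov, ``First-order methods of smooth convex optimization with inexact oracle,'' {\em Mathematical Programming}, vol.~146, pp.~37--75, 2014.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of Theorems \ref{thm:lip} and \ref{thm:smooth}}\label{app:main}

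\begin{lemma}\label{lem:main}
Suppose that \eqref{eq:growth} holds, and run \eqref{eq:SGM} with $\epsilon\ge R=\delta+D^2/(2\eta T)$. Then $\A\ne\emptyset$, and the output \eqref{eq:output} is an $\epsilon$-solution.
\end{lemma}
\begin{proof}
We have $\nabla h_t(w_t)=v_t/\eta$ and $w_t-(w^\ast+v_t)=w_{t+1}-w^\ast$. Applying \eqref{eq:convex}, \eqref{eq:growth}, and \eqref{eq:square} in turn,
\begin{equation}\label{eq:step}
\begin{aligned}
h_t(w_t)&\le h_t(w^\ast+v_t)+\frac{\langle v_t,w_{t+1}-w^\ast\rangle}{\eta}\\
&\le h_t(w^\ast)+\delta+\frac{\|v_t\|^2+2\langle v_t,w_{t+1}-w^\ast\rangle}{2\eta}\\
&=h_t(w^\ast)+\delta+\frac{D_t^2-D_{t+1}^2}{2\eta}.
\end{aligned}
\end{equation}
Summing over $t$ gives
\begin{equation}\label{eq:sum}
\sum_{t=1}^T\big(h_t(w_t)-h_t(w^\ast)-\epsilon\big)\le T(R-\epsilon)\le0 .
\end{equation}
Every term with $t\notin\A$ is positive, because there $h_t=g$ and $g(w_t)>\epsilon\ge\epsilon+g(w^\ast)$. Hence $\A\ne\emptyset$ and $\sum_{t\in\A}(f(w_t)-f(w^\ast)-\epsilon)\le0$. Since also $g(w_t)\le\epsilon$ on $\A$, Jensen's inequality gives $f(\bar w)-f(w^\ast)\le\epsilon$ and $g(\bar w)\le\epsilon$.
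\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lip}]
For a $G$-Lipschitz function $h$ and all $x,v$,
\begin{equation}\label{eq:lipgrowth}
h(x+v)-h(x)\le G\|v\|\le\frac{\eta G^2}2+\frac{\|v\|^2}{2\eta}.
\end{equation}
So Lemma \ref{lem:main} applies with $\delta=\eta G^2/2$ and $R=DG/\sqrt T=\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Let $h\in\{f,g\}$ and $\theta=2L\eta\in(0,1]$. By convexity, \eqref{eq:second}, and the definition of $\Delta$, every $z\in\R^d$ satisfies
\[
\begin{aligned}
\frac{h(w^\ast+\theta z)-h(w^\ast)}{\theta}&\le h(w^\ast+z)-h(w^\ast)\\
&\le h(w^\ast)-h(w^\ast-z)+L\|z\|^2\le\Delta+L\|z\|^2 .
\end{aligned}
\]
For $z=v/\theta$, this is \eqref{eq:growth} with $\delta=2L\eta\Delta$. Put $S=\sqrt{2LD^2\Delta/T}$. The choice of $\eta$ gives $\delta\le S$ and $D^2/(2\eta T)=\max\{LD^2/T,\,S/2\}$. Therefore
\begin{equation}\label{eq:slack}
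R\le\frac{LD^2}T+\frac{3S}2\le\frac34\Big(\frac{2LD^2}T+2S\Big)=\frac{3\epsilon}4,
\end{equation}
and Lemma \ref{lem:main} applies.
\end{proof}

\section{Proof of Theorem \ref{thm:soft}}\label{app:soft}
Only the passage from \eqref{eq:sum} to the output has to change.

\begin{lemma}\label{lem:soft}
Let $w_1,\dots,w_T$ be any points, and define $s_t$ and $h_t$ by \eqref{eq:soft}. If \eqref{eq:sum} holds for some $R<7\epsilon/8$, then \eqref{eq:softoutput} is well defined and is an $\epsilon$-solution.
\end{lemma}
\begin{proof}
Let $y_t=\epsilon-g(w_t)$. The product $s_ty_t$ is positive only when $0<y_t<1/\beta$, and then it equals $y_t(1-\beta y_t)$. So $s_ty_t\le1/(4\beta)=\epsilon/8$ for every $t$. Expanding $h_t$ in \eqref{eq:sum} and using $g(w^\ast)\le0$,
\[
\sum_{t=1}^T(1-s_t)\big(f(w_t)-f(w^\ast)-\epsilon\big)\le T(R-\epsilon)+\sum_{t=1}^Ts_ty_t<0 .
\]
Thus the nonnegative weights $1-s_t$ do not all vanish. They are positive only where $g(w_t)<\epsilon$, so Jensen's inequality gives both bounds in Definition \ref{def:solution}.
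\end{proof}

The inequality in \eqref{eq:growth} passes from $f$ and $g$ to their convex combination $h_t$. Hence \eqref{eq:step} and \eqref{eq:sum} hold for SSGM, with the same $\delta$ and $R$ as in Appendix \ref{app:main}. In setting (i), $R=\epsilon/2$. In setting (ii), $R\le3\epsilon/4$ by \eqref{eq:slack}. Lemma \ref{lem:soft} applies to both. \qed

\section{Proof of Theorem \ref{thm:prox}}
The optimality condition for \eqref{eq:prox} says that $v_t/\eta$ is a subgradient of $h_t$ at $w_{t+1}$. The function $h_t$ is $G$-Lipschitz. With $\delta=\eta G^2/2$, apply \eqref{eq:lipgrowth} and then \eqref{eq:convex}, both at $x=w_{t+1}$:
\[
\begin{aligned}
h_t(w_t)&\le h_t(w_{t+1})+\delta+\frac{\|v_t\|^2}{2\eta}\\
&\le h_t(w^\ast)+\delta+\frac{\|v_t\|^2+2\langle v_t,w_{t+1}-w^\ast\rangle}{2\eta}.
\end{aligned}
\]
This is the bound \eqref{eq:step}, so \eqref{eq:sum} holds with
\[
R=\frac{\eta G^2}2+\frac{D^2}{2\eta T}=\frac34\cdot\frac{\sqrt2DG}{\sqrt T}.
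\]
For SPPM, $R=3\epsilon/4$, and the three sentences after \eqref{eq:sum} apply unchanged. For SSPPM-E, $R=3\epsilon/8$, and Lemma \ref{lem:soft} applies. \qed

\section{Proof of Theorem \ref{thm:implicit}}
By \eqref{eq:implicit}, $\nabla h_{t+1}(w_{t+1})=v_t/\eta$. Hence \eqref{eq:convex} and \eqref{eq:square} give
\[
h_{t+1}(w_{t+1})-h_{t+1}(w^\ast)\le\frac{\langle v_t,w_{t+1}-w^\ast\rangle}\eta\le\frac{D_t^2-D_{t+1}^2}{2\eta}.
\]
Summing over $t=1,\dots,T$ shows that the $T$ points $w_2,\dots,w_{T+1}$ satisfy \eqref{eq:sum} with $R=D^2/(2\eta T)=\epsilon/2$. Lemma \ref{lem:soft}, applied to these points, completes the proof. \qed

\end{document}
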